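\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{claim}[thm]{Claim}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\Dir}{\textsc{Simultaneous-Dipaths}}
\newcommand{\Und}{\textsc{Simultaneous-Paths}}
\newcommand{\cT}{\mathcal T}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\up}{{\uparrow}}
\newcommand{\dn}{{\downarrow}}

\title{Simultaneous Network Design with a Fixed Number of Commodities:\\ A Dichotomy and Approximation Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the simultaneous path problem, each of $k$ commodities has a terminal pair and a color class of links that it may use. The goal is to buy a cheapest set of links, under nonnegative costs, that connects every pair within its own class. Without link restrictions this is solvable in polynomial time for every fixed $k$, while with them it is APX-hard for $k=2$. We determine which restrictions cause the hardness.

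Fix $k$, and let $w$ be the largest number of color classes that share a link and are pairwise incomparable under inclusion. For $w=1$, that is, for laminar classes, we give an exact polynomial-time algorithm, extending the theorem of Feldman and Ruhl. For every other pattern of overlaps between the classes, approximation within $w-\varepsilon$ is NP-hard. In undirected graphs we give a matching $w$-approximation. In digraphs we match the lower bound for the patterns that prescribe only containments, and in general we obtain the ratio $w2^w$, independently of $k$. The two cases differ unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$: in digraphs, no ratio below $5/2$ is then achievable for all patterns with $w=2$.
\end{abstract}

\section{Introduction}

A network that serves several kinds of traffic rarely admits every kind on every link, and the restrictions usually have some structure. A road that carries trucks also carries cars, while a bicycle lane carries neither. Kakimura, Madarasi, Matuschke and Varga~\cite{KMMV} modeled such restrictions by color classes of links. They showed that two color classes already make the design problem APX-hard, although the unrestricted problem is solvable in polynomial time for any fixed number of terminal pairs~\cite{FR}.

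In this paper, we ask how the complexity depends on the way the color classes overlap. We study the ``superset'' variants of~\cite{KMMV}, in the form where each commodity has its own terminals. We write $[k]=\{1,\dots,k\}$.

\medskip
\noindent\textbf{\Dir}\\
\textit{Input:} a digraph $D=(V,A)$ with $A=A_1\cup\dots\cup A_k$, vertices $s_i,t_i\in V$ for $i\in[k]$, and costs $c\colon A\to\mathbb Q_{\ge0}$.\\
\textit{Problem:} find a cheapest $H\subseteq A$ such that $H\cap A_i$ contains an $s_i$-$t_i$ dipath for every $i\in[k]$.

\medskip
\noindent\textbf{\Und}\\
\textit{Input:} a graph $G=(V,E)$ with $E=E_1\cup\dots\cup E_k$, vertices $s_i,t_i\in V$ for $i\in[k]$, and costs $c\colon E\to\mathbb Q_{\ge0}$.\\
\textit{Problem:} find a cheapest $H\subseteq E$ such that $H\cap E_i$ contains an $s_i$-$t_i$ path for every $i\in[k]$.
\medskip

Terminals may coincide. So may color classes, and hence one kind of traffic can have several terminal pairs. A \emph{link} is an arc or an edge, $n=|V|$, and $N$ is the size of the input.

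The \emph{type} $T(a)$ of a link $a$ is the set of colors whose classes contain it. The \emph{local width} of an instance is the largest number of color classes that have a common link and are pairwise incomparable under inclusion. It equals $1$ exactly when the classes form a laminar family.

To describe restrictions independently of the network, we use a \emph{pattern}: a family $\cT$ of nonempty subsets of $[k]$ with union $[k]$. An instance \emph{follows} $\cT$ if all its types belong to $\cT$. Thus a pattern lists the regions of the Venn diagram of the color classes that may be nonempty. Two colors are \emph{incomparable in $\cT$} if each belongs to a member of $\cT$ that avoids the other. Let $w(\cT)$ be the largest number of pairwise incomparable colors in one member of $\cT$. Every instance following $\cT$ has local width at most $w(\cT)$.

For example, the \emph{containment pattern} of a partial order on $[k]$ consists of all its nonempty upward closed sets. It requires only that $A_i\subseteq A_j$ whenever $i$ is below $j$. Here $w(\cT)$ is the \emph{width} of the order, the size of a largest antichain.

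\subsection{Previous work}

When all color classes are equal, \Dir{} is the directed Steiner network problem. Feldman and Ruhl~\cite{FR} solved it in time $n^{O(k)}$. Feldmann and Marx~\cite{FM} gave another proof by showing that minimal solutions have cutwidth at most $7k$. Both arguments reroute any path along any other, which link restrictions forbid. The problem is W[1]-hard with parameter $k$~\cite{GNS}.

Kakimura et al.~\cite{KMMV} gave algorithms for acyclic digraphs with fixed $k$, for few multi-colored links, and for laminar classes with one common terminal pair. In the last case every class that contains another is redundant, and the problem splits into independent shortest path problems. Their reduction from several pairs to one pair destroys laminarity, so this result does not apply to distinct pairs. The problem with a common pair is also known as the bulk-robust shortest path problem~\cite{ASZ}.

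Khodaverdian, Weitz, Wu and Yosef~\cite{KWWY} studied our two problems under the name temporal Steiner network. For unrestricted classes and fixed $k\ge2$, they proved that approximation within $k-\varepsilon$ is NP-hard, so the union of shortest paths is best possible. They asked for a nontrivial approximation in digraphs with nested classes and arbitrary pairs. Nested classes are the setting of priority Steiner problems~\cite{CNS}, where logarithmic ratios are known for undirected graphs and unbounded $k$; see~\cite{GH}.

\subsection{Our contributions}

Table~\ref{tab} collects the results. Throughout, polynomial time refers to fixed $k$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|}
\hline
Pattern, with $w=w(\cT)$ & \Und & \Dir\\ \hline\hline
$w=1$ & in P (Thm.~\ref{thm:und}) & in P (Thm.~\ref{thm:lam})\\ \hline
every pattern with $w\ge2$ & \multicolumn{2}{c|}{ratio $w-\varepsilon$ is NP-hard (Thm.~\ref{thm:hard})}\\ \hline
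containment patterns & ratio $w$ (Thm.~\ref{thm:und}) & ratio $w$ (Cor.~\ref{cor:dil})\\ \hline
every pattern & ratio $w$ (Thm.~\ref{thm:und}) & ratio $w2^w$ (Thm.~\ref{thm:dir})\\ \hline
a pattern with $w=2$, & ratio $2$ (Thm.~\ref{thm:und}) & no ratio $5/2-\varepsilon$ unless\\
depending on $\varepsilon$ & & $\mathrm{NP}\subseteq\mathrm{SUBEXP}$ (Thm.~\ref{thm:sep})\\ \hline
\end{tabular}
\caption{Results for a fixed number of commodities and any $\varepsilon>0$.}
\label{tab}
\end{table}

First, we obtain a complete dichotomy. Unless $\mathrm P=\mathrm{NP}$, each of the two problems is solvable in polynomial time on a pattern if and only if the pattern forces laminarity. The directed algorithm has exponent $O(k)$, as in the theorem of Feldman and Ruhl. In particular, the nested directed problem of~\cite{KWWY} can be solved exactly for fixed $k$.

Second, we determine the best polynomial-time approximation ratio, assuming $\mathrm P\ne\mathrm{NP}$, for every pattern in graphs and for every containment pattern in digraphs. It is exactly $w(\cT)$.

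Third, the local width bounds the ratio in all digraphs, however large the fixed number of commodities is. Hence, if $\mathrm P\ne\mathrm{NP}$, a family of patterns admits a common constant ratio if and only if $w(\cT)$ is bounded on it. We do not determine the exact directed threshold of every pattern. A construction based on monotone expanders shows that it can exceed $w(\cT)$, unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$.

The directed algorithms cut a solution along level sets of distance functions. Similar cuts appear in recent work on directed disjoint shortest paths~\cite{Amiri,LRS}. Our distances are defined from an unknown optimal solution and occur only in the analysis.

\section{Hardness results}

A \emph{label cover} instance consists of a bipartite graph with sides $U_1,U_2$, edge set $F$ and no isolated vertices, a nonempty label set for each vertex, and a map $\pi_e$ for each edge $e=uv$ from the labels of $u\in U_1$ to those of $v\in U_2$. A labeling $f$ satisfies $e$ if $\pi_e(f(u))=f(v)$. The \emph{value} is the largest fraction of edges satisfied by one labeling. For every $\delta>0$, a 3CNF formula $\varphi$ can be transformed in polynomial time into an instance of value $1$ if $\varphi$ is satisfiable and of value at most $\delta$ otherwise~\cite{ALMSS,Raz}.

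\subsection{Both variants}

We start from a version of the construction of~\cite{KWWY}. We include its proof because we later use it as a gadget.

\begin{lem}\label{lem:gadget}
Fix an integer $w\ge2$ and $\varepsilon>0$. From a 3CNF formula $\varphi$ one can construct in polynomial time a feasible directed instance $\Gamma$ with $w$ colors, a common source $s$ and a common sink $t$, in which each arc has either one color or all colors. The following hold in $\Gamma$ and in its underlying undirected instance. Every $s$-$t$ path within a color class costs $1$. The optimum is $1$ if $\varphi$ is satisfiable, and at least $w-\varepsilon$ otherwise.
\end{lem}

\begin{proof}
Take the label cover instance for $\delta=\varepsilon/w^3$. Draw a \emph{test} $q=(e_1,\dots,e_w)$ by choosing $v\in U_2$ with probability proportional to its degree, and then $w$ independent uniform edges at $v$. Let $p(q)$ be the probability of $q$, and let $u_i(q)$ be the end of $e_i$ in $U_1$.

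Consider each test $q$ and each tuple $\alpha=(\alpha_1,\dots,\alpha_w)$ of labels of $u_1(q),\dots,u_w(q)$. If all $\pi_{e_i}(\alpha_i)$ are equal, create one arc with all colors. Otherwise, create one arc of each color. These arcs cost $p(q)$ and are pairwise vertex-disjoint. Write $a_i(q,\alpha)$ for the one that has color $i$.

Using private vertices and zero-cost arcs of color $i$, arrange the arcs $a_i(q,\alpha)$ into a series-parallel $s$-$t$ network. The network is a series of blocks, one for each $u\in U_1$. The block of $u$ has a parallel branch for each label $\lambda$ of $u$. This branch has, in series, one stage for each test $q$ with $u_i(q)=u$. The stage consists of the arcs $a_i(q,\alpha)$ with $\alpha_i=\lambda$, in parallel. Each $a_i(q,\alpha)$ occurs exactly once. So an $s$-$t$ path of color $i$, directed or not, selects a labeling $f_i$ of $U_1$ and, for every $q$, one arc $a_i(q,\alpha)$ with $\alpha_i=f_i(u_i(q))$. Its cost is $\sum_q p(q)=1$.

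If a labeling satisfies all edges, then all colors can follow it and use the same arc in each test. Now let the value be at most $\delta$, and take one path of each color. If the paths of colors $i\ne j$ share an arc of the test $q$, then
\[
\pi_{e_i}\big(f_i(u_i(q))\big)=\pi_{e_j}\big(f_j(u_j(q))\big).
\]
The probability of this equality is the expected fraction of edges satisfied when $U_1$ is labeled by $f_i$ and each $v\in U_2$ is labeled by $\pi_e(f_j(u))$ for a random edge $e=uv$. It is therefore at most $\delta$. Thus the union of the paths costs at least $w(1-w^2\delta)=w-\varepsilon$.
\end{proof}

\begin{thm}\label{thm:hard}
Let $\cT$ be a pattern with $w=w(\cT)\ge2$, and let $\varepsilon>0$. It is NP-hard to approximate \Und{} or \Dir{} within $w-\varepsilon$ on instances following $\cT$.
\end{thm}

\begin{proof}
We may assume that the colors $1,\dots,w$ are pairwise incomparable and belong to $T\in\cT$. For distinct $i,j\in[w]$, choose $T_{ij}\in\cT$ that contains $i$ and avoids $j$. Take $\Gamma$ from Lemma~\ref{lem:gadget} with error $\varepsilon/2$. Give type $T$ to the links with all colors. Replace each link of a single color $i$ by a path of the same total cost whose $w-1$ links have the types $T_{ij}$, $j\in[w]\setminus\{i\}$. Among the colors in $[w]$, only $i$ can traverse this path. Set $s_i=t_i=s$ for $i>w$. The new instance follows $\cT$ and has the same optimum as $\Gamma$.
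\end{proof}

The same proof classifies the formulation of~\cite{KMMV} with one common terminal pair. Say that $i$ is below $j$ if every member of $\cT$ containing $i$ contains $j$. Keep one color from each minimal equivalence class of this preorder; all other colors are served automatically. Let $\mu$ be the largest number of kept colors in a member of $\cT$. Shortest paths for the kept colors give a $\mu$-approximation, because $\sum_i c(H\cap A_i)\le\mu\,c(H)$ when $i$ ranges over these colors. If $\mu\ge2$, apply the reduction to $\mu$ kept colors in one member of $\cT$. Serve each other kept color by a new zero-cost $s$-$t$ path whose links exclude those $\mu$ colors in turn. This shows that the ratio $\mu-\varepsilon$ is NP-hard, in graphs and in digraphs.

\subsection{Directed variant}

We now show that digraphs can be harder than graphs of the same local width. The assumption $\mathrm{NP}\not\subseteq\mathrm{SUBEXP}$ means that, for some $\beta>0$, satisfiability of 3CNF formulas of size $m$ cannot be decided in time $2^{O(m^\beta)}$.

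A label cover instance is \emph{$d$-monotone} if both sides are linearly ordered and $F$ is partitioned into $d$ matchings, each of which is the graph of an increasing partial map from $U_1$ to $U_2$. We use the following published results.
\begin{itemize}
\item For some $\gamma>0$, a 3CNF formula can be transformed in polynomial time into one with exactly three distinct variables per clause and five occurrences per variable. The new formula is satisfiable if the old one is; otherwise every assignment violates at least a $\gamma$ fraction of its clauses~\cite{Feige}.
\item Every permutation of $[q]^t$ can be written, in polynomial time, as a product of $2t-1$ permutations that change only coordinate $1,2,\dots,t,\dots,2,1$, respectively~\cite{Benes}.
\item There are constants $d_0$ and $\eta\in(0,1]$ such that for every large $q$ there are $d_0$ explicit strictly increasing partial maps $\psi$ on $[q]$ with $|\bigcup_\psi\psi(Z)|\ge(1+\eta)|Z|$ whenever $|Z|\le q/2$~\cite{BY}.
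\item For all $\gamma',\delta>0$ there is an $r$, independent of the label sets, such that the $r$-fold product of a label cover instance of value at most $1-\gamma'$ has value at most $\delta$~\cite{Rao}.
\end{itemize}
The next proof combines them by two standard devices: routing the constraints, as in~\cite{DM}, and testing equality along an expander, as in~\cite{PY}.

\begin{lem}\label{lem:mono}
For all $\beta,\delta>0$ there is a $d$ such that a 3CNF formula $\varphi$ of size $m$ can be transformed in time $2^{O(m^\beta)}$ into a $d$-monotone label cover instance, of value $1$ if $\varphi$ is satisfiable and at most $\delta$ otherwise.
\end{lem}

\begin{proof}
Apply the first result, obtaining $m_0=m^{O(1)}$ clauses. Call the $3m_0$ occurrences of variables \emph{wires}. Choose a constant $t\ge2$ with $m_0^{1/t}=O(m^\beta)$. Let $q=O(m_0^{1/t})$ be a multiple of $15$ with $q^t\ge3m_0$, large enough for the third result. Add dummy wires until there are $q^t$ wires.

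Choose bijections $\sigma_0$ and $\sigma_L$ from the wires to $[q]^t$, where $L=2t-1$. Under $\sigma_0$, the wires of each variable lie on one line in direction $1$. Under $\sigma_L$, the wires of each clause do. The second result gives intermediate bijections such that $\sigma_{\ell-1}$ and $\sigma_\ell$ differ only in one coordinate $i_\ell$, with $i_1=i_L=1$. An \emph{$\ell$-line} is a line in direction $i_\ell$. It carries the same wires under $\sigma_{\ell-1}$ and $\sigma_\ell$. Its labels are the assignments of truth values to these wires. For $\ell=1$ we require equal values on the wires of each variable, and for $\ell=L$ we require that the clauses on the line are satisfied.

A \emph{cell} is a pair $(\ell,p)\in[L]\times[q]^t$, and its labels are those of the $\ell$-line through $p$. We impose two kinds of constraints.
\begin{enumerate}
\item[(a)] The cells $(\ell,p)$ and $(\ell,p')$ have equal labels if $p'\ne p$ arises from $p$ by applying one of the maps $\psi$ to coordinate $i_\ell$.
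\item[(b)] The labels of $(\ell,p)$ and $(\ell+1,p)$ agree on the wire $\sigma_\ell^{-1}(p)$.
\end{enumerate}
Order the cells lexicographically. The constraints form at most $L(d_0+1)$ families, each of which is the graph of an increasing partial map on the cells.

Let $U_2$ be the set of cells and $U_1$ the set of constraints, ordered by family and then by first cell. A label of a constraint is a pair of cell labels satisfying it. Join each constraint to its two cells, with the two projections as maps. Each family contributes two increasing matchings. If $\varphi$ is satisfiable, the value is $1$.

Suppose that $\varphi$ is unsatisfiable, and fix labels for the cells. Give each $\ell$-line the most frequent label of its cells, and call a cell \emph{bad} if its label is different. Every other label occupies at most half of the line. By expansion, $b$ bad cells therefore yield at least $\eta b$ violated constraints of kind (a).

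The labels of the $1$-lines define a truth assignment, which violates at least $\gamma m_0$ clauses. Each violated clause has a wire whose values on its $\ell$-line and its $(\ell+1)$-line differ for some $\ell$. Let $p$ be the position of this wire under $\sigma_\ell$. Then $(\ell,p)$ or $(\ell+1,p)$ is bad, or the constraint between them is violated. A cell arises in this way from at most two wires, and a constraint from at most one. Hence at least $\eta\gamma m_0/2$ constraints are violated, and each has an unsatisfied edge. There are $O(m_0)$ edges, so the value is at most $1-\gamma'$ for a constant $\gamma'>0$ depending only on $t$.

Finally, take the $r$-fold product given by the fourth result. A product of increasing matchings is an increasing matching in the lexicographic orders, so we may take $d=(2L(d_0+1))^r$. The instance has size $2^{O(q)}=2^{O(m^\beta)}$.
\end{proof}

\begin{thm}\label{thm:sep}
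Assume $\mathrm{NP}\not\subseteq\mathrm{SUBEXP}$. For every $\varepsilon>0$ there is a pattern $\cT$ with $w(\cT)=2$ on which \Dir{} has no polynomial-time $(5/2-\varepsilon)$-approximation.
\end{thm}

\begin{proof}
Let $\beta$ be as in the assumption and let $\delta=\varepsilon/2$. From a formula $\varphi$, construct the instance of Lemma~\ref{lem:mono}, with matchings $M_1,\dots,M_d$. From the same formula, construct the two-color instance $\Gamma$ of Lemma~\ref{lem:gadget} with error $\delta$. In this proof, $e_i$ denotes the end of the edge $e$ in $U_i$.

The colors are $g_1,g_2,b_1,b_2,r_1,\dots,r_d$. Whenever we give an arc color $r_j$, it also receives $g_1$ and $g_2$. Whenever we give it color $b_i$, it also receives $g_{3-i}$. The pattern consists of the sets
\[
\{g_i\},\qquad \{b_i,g_{3-i}\},\qquad \{r_j,g_1,g_2\},\qquad \{r_j,b_i,g_1,g_2\}\qquad(i\in[2],\ j\in[d]).
\]
The last set is the union of the comparable pairs $\{r_j,g_i\}$ and $\{b_i,g_{3-i}\}$, so $w(\cT)=2$.

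For every $e\in M_j$, $i\in[2]$ and label $\lambda$ of $e_i$, take a copy $\Gamma(e,i,\lambda)$ of $\Gamma$, with first color $r_j$ and second color $b_i$. We call it a gadget of side $i$. To \emph{join} one gadget to another means to add a zero-cost arc from the sink of the first to the source of the second.
\begin{itemize}
\item In color $r_j$, join $\Gamma(e,1,\lambda)$ to $\Gamma(e,2,\pi_e(\lambda))$ for all $e\in M_j$ and all $\lambda$. List $M_j$ in decreasing order. For consecutive edges $e,e'$, join every $\Gamma(e,2,\cdot)$ to every $\Gamma(e',1,\cdot)$, and call these arcs \emph{descending}.
\item In color $b_i$, list $F$ in nonincreasing order of $e_{3-i}$. For consecutive edges $e,e'$, join every $\Gamma(e,i,\cdot)$ to every $\Gamma(e',i,\cdot)$.
\item In color $g_i$, take new vertices $z^i_0,\dots,z^i_{|U_i|}$; the first and last are its terminals. For the $p$-th vertex $x$ of $U_i$ and each label $\lambda$ of $x$, join $z^i_{p-1}$, the gadgets $\Gamma(e,i,\lambda)$ with $e_i=x$, and $z^i_p$ in series. We call this a \emph{strand}.
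\end{itemize}
Each color $r_j$ or $b_i$ gets a new source joined to its first gadgets and a new sink joined from its last gadgets. If $M_j$ is empty, the terminals of $r_j$ coincide.

If $\varphi$ is satisfiable, let $f$ satisfy all edges. Buy all joining arcs and a solution of cost $1$ in each $\Gamma(e,i,f(e_i))$. This is feasible and costs $2|F|$. Now let $\varphi$ be unsatisfiable and let $H$ be feasible.

\begin{claim}
There is a labeling $f$ such that, for all $e$ and $i$, the set $H$ contains a source-sink dipath of the first color in $\Gamma(e,i,f(e_i))$.
\end{claim}

\begin{proof}
Fix $i$, and let $Q\subseteq H$ be a dipath serving $g_i$. Give height $p$ to all gadgets of an edge $e$ if $e_i$ is the $p$-th vertex of $U_i$, and give height $p+\frac12$ to $z^i_p$. The dipath $Q$ cannot visit the terminals of other colors. Among the remaining arcs of color $g_i$, only those incident with some $z^i_p$ increase the height, and descending arcs strictly decrease it. Since $Q$ repeats no vertex, it visits all $z^i_p$ in order and stays at height $p$ between $z^i_{p-1}$ and $z^i_p$. In particular, it uses no descending arc.

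After $z^i_{p-1}$, the dipath enters a strand. It could leave the strand only if $i=1$, along an arc from $\Gamma(e,1,\cdot)$ to $\Gamma(e,2,\cdot)$. It would then need a descending arc to return to side $1$. So $Q$ follows the whole strand, and we let $f$ assign the label of this strand to the $p$-th vertex. In a gadget of side $i$, the arcs of color $g_i$ are exactly those of the first color.
\end{proof}

Fix $e\in M_j$. The dipath serving $r_j$ crosses gadgets $\Gamma(e,1,\lambda_1)$ and $\Gamma(e,2,\lambda_2)$ with $\lambda_2=\pi_e(\lambda_1)$. The dipath serving $b_i$ crosses some $\Gamma(e,i,\cdot)$ in the second color. The part of $H$ in a gadget costs at least $1$ if the gadget is crossed in one color, and at least $2-\delta$ if it is crossed in both. Thus $H$ spends at least $2-\delta$ in the gadgets $\Gamma(e,i,\cdot)$, and at least $3-\delta$ if $\lambda_i\ne f(e_i)$. If $f$ does not satisfy $e$, the latter holds for some $i$. Consequently,
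\[
c(H)\ge(4-2\delta)|F|+(1-\delta)|F|>(5/2-\varepsilon)\cdot2|F|.
\]
A polynomial-time $(5/2-\varepsilon)$-approximation would therefore decide $\varphi$ in time $2^{O(m^\beta)}$.
\end{proof}

\section{Tractable cases}

We assume that the instance is feasible, and we discard commodities with $s_i=t_i$ and links that are left without a color. Then all classes are nonempty. Number the colors so that $|A_1|\le\dots\le|A_k|$, and write $i\preceq j$ if $i\le j$ and $A_i\subseteq A_j$; in graphs, use $E_i$ in place of $A_i$. Two colors are incomparable in this partial order exactly when their classes are incomparable under inclusion.

Let $\up i=\{j:j\succeq i\}$ and $\dn i=\{j:j\preceq i\}$. If the local width is $w$, then every type $T(a)$ has width at most $w$. So does every $\up i$, because it is contained in the type of any link of color $i$. A \emph{request} is a triple $(u,v,i)$, which asks for a path from $u$ to $v$ in color $i$. Throughout, $H$ denotes an optimal solution.

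\subsection{Undirected variant}

\begin{thm}\label{thm:und}
On instances of local width $w$, \Und{} has a $w$-approximation with running time $(kn)^{O(wk)}\mathrm{poly}(N)$. In particular, laminar instances can be solved exactly in polynomial time for fixed $k$.
\end{thm}

\begin{proof}
Call a set $R$ of requests \emph{sufficient} if, for every $j$, the edges $uv$ with $(u,v,i)\in R$ and $i\preceq j$ connect $s_j$ to $t_j$. The algorithm tries all sufficient sets of at most $(3w+4)k$ requests. It serves each request by a shortest path in its color, discarding the set if this is impossible. The union of these paths is feasible, and the algorithm returns the cheapest union.

For the analysis, we construct \emph{pieces}. A piece of color $i$ is a path in $H\cap E_i$, and it defines a request between its ends. The \emph{skeleton} of a set of pieces is the graph with one edge between the ends of each piece. We process $j=1,\dots,k$ and maintain the following invariant: from step $j$ on, the vertices $s_j,t_j$ and all pieces of color $j$ lie in one component of the skeleton of the pieces with colors in $\dn j$. Splitting a piece at an inner vertex preserves this.

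In step $j$, group the pieces of colors $i\prec j$ into \emph{clusters} according to the components of their skeleton. Walk along an $s_j$-$t_j$ path $P$ in $H\cap E_j$. If the current vertex lies on a piece of a cluster that has not been used yet, use this cluster: jump to the last vertex of $P$ that lies on one of its pieces. Split at most two of its pieces so that both ends of the jump belong to its skeleton. Otherwise, advance by one edge. The nonempty subpaths traversed before, between and after the jumps become the pieces of color $j$. This establishes the invariant for $j$.

When we advance from $x$ to $y$, the vertex $x$ lies on no unused cluster and $y$ lies on no used cluster. So $xy$ belongs to no piece of a color $i\prec j$. It follows that the pieces containing an edge $e$ have distinct, pairwise incomparable colors in $T(e)$. There are at most $w$ of them, and all pieces together cost at most $w\,c(H)$. Their requests form a sufficient set.

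It remains to count the pieces. If step $j$ uses $p_j$ clusters, it adds at most $3p_j+1$ pieces. By the invariant, the skeleton of each cluster contains some $s_i$ with $i\prec j$. Call the least such $i$ the \emph{leader} of the cluster. Charge $j$ to the leaders of all used clusters except the least one. Once $j$ is charged to $i$, the vertex $s_i$ is connected through colors in $\dn j$ to some $s_{i'}$ with $i'<i$ and $i'\prec j$. Hence $i$ is not a leader in any step $j'\succ j$. The colors charged to $i$ thus form an antichain in $\up i$. Therefore $\sum_jp_j\le k+wk$, and there are at most $(3w+4)k$ pieces.
\end{proof}

\subsection{Directed variant}

In a digraph, one path may use arbitrarily many separate parts of another by visiting them in reverse order. So we cannot guess all junctions at once. We replace the enumeration by a dynamic program.

Let $Q_i$ be an $s_i$-$t_i$ dipath in $A_i$ for each $i$. A \emph{use} is a pair $(i,a)$ with $a\in Q_i$. For a set $X$ of uses, consider the maximal subpaths of $Q_i$ formed by the arcs $a$ with $(i,a)\in X$. Let $R(X)$ contain the request $(u,v,i)$ for each such subpath from $u$ to $v$, and let $\partial X$ be the set of vertices occurring in $R(X)$. Note that $\partial(X\cup X')\subseteq\partial X\cup\partial X'$.

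A \emph{scheme} consists of such dipaths and a recursive bipartition of the set of all uses. In each final part, called a \emph{bundle}, all uses must have the same arc. The \emph{cost} of the scheme is the sum over the bundles of the costs of their arcs; an arc may thus be paid for several times. The \emph{order} of the scheme is the largest $|\partial X|$ over all sets $X$ of the recursion. We ignore empty parts.

\begin{lem}\label{lem:dp}
Given $\tau$, one can find in time $2^{O(k\tau^2)}n^{O(\tau)}\mathrm{poly}(N)$ a feasible solution whose cost is at most that of every scheme of order at most $\tau$, provided that such a scheme exists.
\end{lem}

\begin{proof}
A \emph{task} is a set of requests involving at most $\tau$ vertices. There are at most $(n+1)^\tau2^{k\tau^2}$ tasks. We derive prices for tasks by two rules.
\begin{enumerate}
\item For an arc $a=uv$ and $I\subseteq T(a)$, the task $\{(u,v,i):i\in I\}$ has price $c(a)$.
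\item Suppose that $R_1,R_2$ have prices $p_1,p_2$. Then a task $R$ has price $p_1+p_2$ if, for every $(u,v,i)\in R$, the arcs $xy$ with $(x,y,i)\in R_1\cup R_2$ contain a $u$-$v$ dipath.
\end{enumerate}
Prices are nonnegative. So the least price of each task can be computed by repeatedly finalizing a task of least tentative price~\cite{Knuth}, in time polynomial in $N$ and the number of tasks. With each task we store an arc set that serves all its requests and costs at most its price: the single arc in the first rule, and the union of the two stored sets in the second.

In a scheme of order at most $\tau$, the first rule applies to every bundle and the second to every bipartition. Hence the least price of $\{(s_i,t_i,i):i\in[k]\}$ is at most the cost of the scheme.
\end{proof}

We first show that laminar classes admit a scheme that pays for each arc only once.

\begin{thm}\label{thm:lam}
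If the color classes form a laminar family, then \Dir{} can be solved exactly in time $2^{O(k^3)}n^{O(k)}\mathrm{poly}(N)$.
\end{thm}

\begin{proof}
We begin with a reduction to nested classes. By laminarity, every $\up i$ is a chain, and $T(a)=\up m(a)$ for $m(a)=\min T(a)$. Call the least element of $\up i\setminus\{i\}$, if there is one, the parent of $i$. Construct a digraph on $V\times[k]$. Each arc $a=uv$ becomes an arc from $(u,m(a))$ to $(v,m(a))$ of cost $c(a)$ and rank $m(a)$. If $j$ is the parent of $i$, connect $(v,i)$ and $(v,j)$ in both directions by zero-cost arcs of rank $j$, for every $v$. Commodity $j$ has terminals $(s_j,j),(t_j,j)$ and may use all arcs of rank at most $j$. It moves freely between the layers indexed by $\dn j$ and reaches no other layer. The original arcs in these layers are exactly those of $A_j$. So the instances are equivalent, and we may assume $A_1\subseteq\dots\subseteq A_k$.

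Choose $Q_1,\dots,Q_k$ in this order. In the digraph $(V,H\cap A_j)$, give length $0$ to the arcs of $Q_1\cup\dots\cup Q_{j-1}$ and length $1$ to the others. Let $h_j(v)$ be the distance from $s_j$ to $v$, possibly infinite. Let $Q_j$ be a shortest $s_j$-$t_j$ dipath, and let $B_j$ be the set of its arcs of length $1$. The sets $B_j$ partition $Q_1\cup\dots\cup Q_k$, and the following hold.
\begin{enumerate}
\item[(i)] The function $h_j$ is monotone along $Q_i$ whenever $i\le j$. Indeed, it is nonincreasing for $i<j$ and nondecreasing for $i=j$.
\item[(ii)] Each arc of $B_j$ increases $h_j$ by one, and the tails of these arcs have distinct values of $h_j$.
\end{enumerate}
A \emph{box} is a set $Y=\{v:h_j(v)\in I,\ h_l(v)=p_l\text{ for all }l>j\}$, where $j\in[k]$, $I$ is an interval, and the $p_l$ are fixed values.

\begin{claim}
For every box $Y$ and every $i$, at most two arcs of $B_i$ have exactly one end in $Y$.
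\end{claim}

\begin{proof}
If $i>j$, then $h_i$ is constant on $Y$, and the claim follows from (ii). If $i\le j$, then all functions defining $Y$ are monotone along $Q_i$ by (i). So the vertices of $Q_i$ in $Y$ are consecutive on $Q_i$.
\end{proof}

Let $X(Y)$ be the set of uses whose arc has its tail in $Y$. A vertex of $\partial X(Y)$ is a terminal or the head of an arc of $\bigcup_iB_i$ with exactly one end in $Y$. Thus $|\partial X(Y)|\le4k$ for every box $Y$.

Start with the box $V$. Split the interval of $h_k$ in two repeatedly until $h_k$ is constant on each box, and continue with $h_{k-1},\dots,h_1$. This recursively bipartitions the uses. On a final box $Y$ all functions are constant, so by (ii) the set $X(Y)$ involves at most $k$ arcs. Split it into one bundle per arc; all sets that arise have at most $2k$ boundary vertices. The resulting scheme has order at most $4k$ and cost at most $c(H)$. Lemma~\ref{lem:dp} completes the proof.
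\end{proof}

\begin{cor}\label{cor:dil}
If at most $\omega$ color classes are pairwise incomparable, then \Dir{} has an $\omega$-approximation with running time $2^{O(k^3)}n^{O(k)}\mathrm{poly}(N)$. In particular, the ratio $w(\cT)$ is achievable for every containment pattern $\cT$.
\end{cor}

\begin{proof}
Partition the colors into at most $\omega$ chains by Dilworth's theorem~\cite{Dil50}. Solve the instance of each chain exactly, at cost at most $c(H)$, and return the union.
\end{proof}

The number $\omega$ can be arbitrarily large even when the local width is $2$. To bound the ratio by the local width alone, we need two lemmas. The first says that each commodity can be routed cheaply except on arcs that cross a few nested families of small cuts. It is in the spirit of the treewidth reduction of~\cite{MOR}.

\begin{lem}\label{lem:spread}
For each color $j$ there are an $s_j$-$t_j$ dipath $Q_j\subseteq H\cap A_j$ and a family $\cH_j$ of at most $k$ integer functions on $V$ with the following properties. Call an arc \emph{$j$-narrow} if some function of $\cH_j$ takes different values on its ends.
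\begin{enumerate}
\item[(a)] For every $h\in\cH_j$ and every integer $p$, at most $k$ arcs of $H\cap A_j$ leave $\{v:h(v)\le p\}$.
\item[(b)] The arcs of $Q_j$ that are not $j$-narrow have total cost at most $c(H)/k$.
\end{enumerate}
\end{lem}

\begin{proof}
Start with $\cH_j=\emptyset$ and the zero flow in $(V,H\cap A_j)$. After $r$ rounds, we have an integral $s_j$-$t_j$ flow of value $r$ that sends at most one unit through every arc that is not yet narrow.

In the next round, give length $1$ to the arcs that carry flow and are not narrow, and length $0$ to the other arcs. For every arc that carries flow, add a reverse arc of length $0$. Let $\Lambda$ be the distance from $s_j$ to $t_j$, and add $h(v)=\min\{\mathrm{dist}(s_j,v),\Lambda\}$ to $\cH_j$. For $0\le p<\Lambda$, the set $\{h\le p\}$ contains $s_j$, avoids $t_j$, and is left by no arc of length $0$. So every original arc leaving it carries exactly one unit, and no flow enters it. Hence exactly $r$ arcs leave it. For other $p$ the set is $\emptyset$ or $V$. All arcs of length $1$ on a shortest $s_j$-$t_j$ dipath are now narrow, so we can augment the flow by one unit along this dipath.

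After $k$ rounds, the flow contains $k$ dipaths from $s_j$ to $t_j$ that share only narrow arcs. One of them satisfies (b).
\end{proof}

The cuts of color $j$ are crossed only a few times by each dipath $Q_i$ with $i\preceq j$. A group of colors can therefore share all $j$-narrow arcs as soon as $j$ is an upper bound of the group. The second lemma arranges the colors into suitable groups. Its induction on the width resembles those used for on-line chain partitions~\cite{Kier,Fel}.

\begin{lem}\label{lem:poset}
Let $P$ be a finite partial order in which every set $\up z$ has width at most $w$. There is a laminar family $\cL$ of subsets of $P$ such that every chain with greatest element $u$ is covered by at most $2^w-1$ members of $\cL$, each contained in $\dn u$.
\end{lem}

\begin{proof}
We use a fact from~\cite{Dil60}. Every nonempty finite partial order has a unique \emph{highest} maximum antichain $W$: for every maximum antichain $W'$, each element of $W$ is greater than or equal to an element of $W'$. To see this, take a minimum chain partition, and on each chain take the greatest element that belongs to a maximum antichain. If $x\prec y$ for two chosen elements, then a maximum antichain through $y$ would meet the chain of $x$ below $y$, which is impossible. Uniqueness follows by comparing two such antichains in both directions.

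We proceed by induction on $w$. For $w=1$, the sets $\dn u$ form the required family. For $w\ge2$, apply the following procedure to $S=P$.

Put $S$ into $\cL$. Let $S^-$ be the set of those $z\in S$ for which $\up z\cap S$ has width less than $w$. Add to $\cL$ the family that the induction hypothesis gives for the order $S^-$. For $z\in S\setminus S^-$, let $W(z)$ be the highest maximum antichain of $\up z\cap S$; it has size $w$. Partition $S\setminus S^-$ according to $W(z)$, call the parts the \emph{children} of $S$, and apply the procedure to each child.

Every element of a child is below all elements of its antichain. As $w\ge2$, the child is disjoint from this antichain and is therefore smaller than $S$. So the procedure terminates, and $\cL$ is laminar.

Every chain meets at most one child of $S$. Indeed, let $z'\preceq z$ lie in $S\setminus S^-$. Then $W(z)$ is also a maximum antichain of $\up z'\cap S$. Each element of $W(z')$ is thus greater than or equal to an element of $W(z)$, and so $W(z')\subseteq\up z\cap S$. Hence $W(z')$ is also the highest maximum antichain of $\up z\cap S$, that is, $W(z')=W(z)$.

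Let $K$ be a chain with greatest element $u$, and let $S$ be the smallest set of the procedure containing $K$. Then $K$ meets $S^-$. Since $S^-$ is upward closed in $S$, we have $u\in S^-$. The set $K\setminus S^-$, if nonempty, lies in one child $S_1$ of $S$. The set $K\setminus(S^-\cup S_1^-)$, if nonempty, lies in one child $S_2$ of $S_1$. By induction, each of $K\cap S^-$ and $K\cap S_1^-$ is covered by at most $2^{w-1}-1$ members contained in $\dn u$. It remains to prove $S_2\subseteq\dn u$.

Take $z\in K\cap S_2$, and let $W\subseteq\up z\cap S_1$ be the antichain defining $S_2$. We have $u\in\up z\setminus W$ and $|W|=w$, so $u$ is comparable with some $x\in W$. The relation $u\preceq x$ would give $x\in S^-$, whereas $x\in S_1$. Therefore $x\prec u$, and $S_2\subseteq\dn x\subseteq\dn u$. In total we used at most $2(2^{w-1}-1)+1=2^w-1$ members.
\end{proof}

\begin{thm}\label{thm:dir}
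On instances of local width $w$, \Dir{} has a $w2^w$-approximation with running time $2^{\mathrm{poly}(k)}n^{O(k^4)}\mathrm{poly}(N)$.
\end{thm}

\begin{proof}
By Lemma~\ref{lem:dp}, it suffices to construct a scheme of order $O(k^4)$ and cost at most $w2^wc(H)$. Take $Q_j$ and $\cH_j$ from Lemma~\ref{lem:spread}, and take $\cL$ from Lemma~\ref{lem:poset} for the order on the colors. Extend $\cL$ to a maximal laminar family of nonempty subsets of $[k]$. It then contains $[k]$, and every member with at least two elements is the disjoint union of two members.

For $S\in\cL$, let $\cH(S)$ be the union of the families $\cH_j$ with $S\subseteq\dn j$. It has at most $k^2$ functions, and it can only grow when $S$ shrinks. An \emph{$S$-box} is a vertex set obtained by restricting each function of $\cH(S)$ to an interval. For an $S$-box $Y$, let $X(S,Y)$ be the set of uses $(i,a)$ with $i\in S$ and both ends of $a$ in $Y$.

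If $i\in S\subseteq\dn j$, then $Q_i\subseteq H\cap A_j$. By Lemma~\ref{lem:spread}(a), for $h\in\cH(S)$ the dipath $Q_i$ leaves each set $\{h\le p\}$ at most $k$ times, and so enters it at most $k+1$ times. An $S$-box is an intersection of at most $2k^2$ such sets and complements of such sets. Thus $Q_i$ has $O(k^3)$ arcs with exactly one end in $Y$, and $|\partial X(S,Y)|=O(k^4)$.

Starting from $X([k],V)$, we split a set $X(S,Y)$ by the first applicable rule.
\begin{enumerate}
\item If some $h\in\cH(S)$ is not constant on $Y$, split $Y$ at a threshold of $h$ into nonempty $S$-boxes $Y_1,Y_2$. At most $k(2k+1)$ uses of $X(S,Y)$ have an arc between $Y_1$ and $Y_2$. Split them off and divide them into one bundle per arc. Split the rest into $X(S,Y_1)$ and $X(S,Y_2)$.
\item If $S$ is the disjoint union of $S_1,S_2\in\cL$, split the set into $X(S_1,Y)$ and $X(S_2,Y)$. Here $Y$ is both an $S_1$-box and an $S_2$-box.
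\item If $S=\{i\}$, split off the uses one at a time, in their order along $Q_i$. This never increases the number of maximal subpaths.
\end{enumerate}
The process terminates with a scheme of order $O(k^4)$.

Call a use $(i,a)$ \emph{narrow} if $a$ is $i$-narrow. By Lemma~\ref{lem:spread}(b), the bundles without a narrow use cost at most $k\cdot c(H)/k=c(H)$ in total.

Now fix $a\in H$, and let $K$ be the set of colors with a narrow use of $a$. As $K\subseteq T(a)$, it is a union of at most $w$ chains. By Lemma~\ref{lem:poset}, it is covered by at most $w(2^w-1)$ sets $S\in\cL$, each of which has an upper bound $u\in K$. For such an $S$, all uses $(i,a)$ with $i\in S$ end in the same bundle. Indeed, they could be separated only by applying the second rule to $S$ itself, with both ends of $a$ in $Y$. But a function of $\cH_u\subseteq\cH(S)$ distinguishes the ends of $a$, so the first rule would apply.

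Hence at most $w(2^w-1)$ bundles contain a narrow use of $a$. The scheme costs at most $\big(w(2^w-1)+1\big)c(H)\le w2^wc(H)$.
\end{proof}

It remains open whether the factor $w2^w$ can be replaced by a polynomial in $w$. By Theorem~\ref{thm:sep}, it cannot be replaced by $w$ unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$.

\end{document}
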